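# Sharp Limits on the Likelihood Gain from Latent Communities in Higher-Order Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph models that group nodes into $C$ classes, and classes into $K$ communities, have been reported to outperform strictly assortative models, especially on large hyperedges. We determine how large the advantage in fit can be. Fix the hyperedge order $d$, fit both models optimally with $C$ classes, and maximize the difference in log-likelihood per hyperedge over all datasets. For the semi-assortative and omniassortative models of Hood, De Bacco and Schein, we prove that the maximum is
$$\min\Big\{(d-1)\log\tfrac KC,\ \ \tfrac{d-2}{2}\log K,\ \ (d-2)\log C\Big\},$$
up to an additive constant depending only on $d$. The largest gain is therefore bounded for graphs. At higher orders its growth slows at $K=C^{2-2/d}$ and stops at $K=C^2$. We also determine the largest gain over a baseline with any number of classes, up to $O_d(\log\log C)$. Finally, for $d\ge3$, a fixed integer ratio $K/C$ and semi-assortative models whose classes are spread over many nodes, we obtain the exact limiting value $(d-1)\log(K/C)$.

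## I. Introduction

Many social and biological systems are recorded as hypergraphs, in which one interaction may join more than two nodes. Latent variable models summarize such data by a few groups of nodes. In a *strictly assortative* model such as Hypergraph-MT (1), each hyperedge forms inside a single class.

Hood, De Bacco and Schein (2) add a second layer. Their model, Omni-Hype-SMT, mixes $C$ classes into $K\ge C$ communities and lets hyperedges form inside communities. The layer is cheap, since it adds no node-level parameters. They report improved heldout log-likelihood on five of six datasets, with an improvement that tends to grow with hyperedge order.

It is natural to ask how far this improvement can go. More communities, better optimization or more favorable data might each enlarge it. The question is hard because the baseline may choose new classes. It can merge communities, split them, or build a class from everything that interacts with a given group of nodes.

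This paper determines the largest possible gap between the best fits of the two models. The upper bounds hold for every dataset and assume nothing about how it was generated. The lower bounds come from a random latent hypergraph on which no strictly assortative model with $C$ classes beats the uniform distribution by more than a constant.

The closest earlier work concerns the largest Kullback–Leibler divergence from a mixture of $L$ product distributions on $[C]^d$. For $L=1$ it equals $(d-1)\log C$ (3, 4). Montúfar, Rauh and Ay (5) prove the upper bound $(d-1-i)\log C$ for $L\ge C^i$ by fixing $i$ coordinates. Their argument is the class-level form of our third upper bound, and they note that the lower bounds they review cover only exponential families. Seigal and Montúfar (6) find the exact value for three binary variables and three components. These results place no limit on the complexity of the target, so they do not see the dependence on $K$. They also treat ordered tuples rather than sets of distinct nodes.

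We borrow several techniques. Conditioning on a few coordinates to reduce dependence is the idea behind correlation rounding (7, 8). Our analysis of the random construction adapts the level-set and discrepancy method of Kahn and Szemerédi (9, 10). The tree inequality behind our exact constant is related to the spectral analysis of hypertrees by Friedman and Wigderson (11).

## II. Results

### A. Measuring the gain

Fix an order $d\ge2$. A dataset defines a distribution $\nu$ on $d$-element sets of nodes. The *fit* of a model $\mathcal M$ is
$$\ell_\nu(\mathcal M)=\sup_{P\in\mathcal M}\mathbb E_{S\sim\nu}\log P(S).$$
A difference of fits is exactly a difference of maximized Poisson log-likelihoods per observed interaction (see Methods).

Let $\mathcal M_{C,K}$ be either the semi-assortative or the omniassortative model. Let $\mathcal A_L$ be the strictly assortative model with $L$ freely chosen classes. The largest gain is
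$$G(C,K,L)=\sup_{N,\nu}\ \big[\ell_\nu(\mathcal M_{C,K})-\ell_\nu(\mathcal A_L)\big],$$
where $N$ is the number of nodes. Logarithms are natural, and **constants in $O(\cdot)$ depend only on $d$**.

### B. Three regimes for the gain

When $L=C$, the two models have equally many node-level parameters. Theorem 1 in Supplementary Note 1 gives the gain up to $O(1)$:

| Communities | Largest gain $G(C,K,C)$ |
|---|---|
| $C\le K\le C^{2-2/d}$ | $(d-1)\log(K/C)$ |
| $C^{2-2/d}\le K\le C^2$ | $\frac{d-2}2\log K$ |
| $K\ge C^2$ | $(d-2)\log C$ |

**Large gains require higher-order data.** At $d=2$ the gain is bounded by an absolute constant, however large $C$ and $K$ are. At every $d\ge3$ it is unbounded. The semi-assortative and omniassortative models obey the same law, so the negative rates introduced in (2) change the largest gain by only $O(1)$.

**How the baseline responds.** Two strategies give the upper bounds. In the first regime the baseline merges communities into $C$ groups. In the other two it records the latent class of one member of the hyperedge and treats the remaining members as independent.

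**The extremal hypergraphs.** Each community mixes about $ds$ random classes, where $s$ is of order $\max\{C^{2-1/d}/K,\ C/\sqrt K,\ 1\}$. Small communities make hyperedges predictable, but they also help the baseline. At this value of $s$, every choice of $C$ assortative classes fails. The classes can contain any number of nodes.

### C. How many classes the baseline needs

Now let $1\le L\le\min\{K,C^{d-1}\}$. For $0\le i\le d-1$, put $\lambda_i=\log(C^i/L)$ and
$$B_i=\begin{cases}\dfrac{d-i-1}{i+1}\Big(\log K+\dfrac{d\,\lambda_i}{d-i}\Big)&\text{if }\lambda_i\le0,\\[2ex] \dfrac{(d-i-1)\log K+d\,\lambda_i}{i+1}&\text{if }\lambda_i\ge0.\end{cases}\tag{1}$$
Theorem 2 shows that $G(C,K,L)=\min_iB_i+O(\log\log16C)$. The term $B_i$ comes from a baseline that records the classes of $i$ members.

In particular, $\min\{K,C^{d-1}\}$ assortative classes suffice to come within $O(1)$ of the two-layer model on every dataset. That many are also necessary, up to a factor polylogarithmic in $C$.

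### D. An exact constant at a fixed ratio of communities to classes

The link prediction experiments in (2) use the semi-assortative model with $K/C\le3$, a range in which additive constants matter. For that model, Theorem 3 gives the explicit ceiling
$$G(C,K,C)\le(d-1)\log\lceil K/C\rceil+\log(d^d/d!).$$
For $K/C\le3$ this is less than $2.1$ nats per member of the hyperedge.

The last term accounts for the requirement that members be distinct. It can be replaced by a term that tends to zero when every class is spread over many nodes. For $d\ge3$ and integer $K/C$, the remaining term cannot be lowered. It is approached, for suitable large $C$, on data drawn from the model itself.

## III. Conclusions

At each fixed order, the value of the community layer has a sharp limit, set by $K/C$, then by $K$, and finally by $C$. The layer can replace a polynomially larger number of assortative classes, but only when hyperedges have at least three members.

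These results compare best fits to a common data distribution. Heldout scores of fitted models also reflect estimation error, local optima and the design of the test set, none of which we bound. We also leave open the optimal dependence of the additive constants on $d$, and whether the $\log\log C$ term in Theorem 2 can be removed.

## References

1. M. Contisciani, F. Battiston, C. De Bacco, Inference of hyperedges and overlapping communities in hypergraphs. *Nat. Commun.* **13**, 7229 (2022).
2. J. Hood, C. De Bacco, A. Schein, Broad spectrum structure discovery in large-scale higher-order networks. arXiv:2505.21748 (2025).
3. N. Ay, A. Knauf, Maximizing multi-information. *Kybernetika* **42**, 517–538 (2006).
4. J. Juríček, Maximization of information divergence from multinomial distributions. *Acta Univ. Carolinae* **52** (2011).
5. G. Montúfar, J. Rauh, N. Ay, Maximal information divergence from statistical models defined by neural networks. arXiv:1303.0268 (2013).
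6. A. Seigal, G. Montúfar, Mixtures and products in two graphical models. arXiv:1709.05276 (2017).
7. P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA* (2012).
8. P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP* (2017).
9. J. Friedman, J. Kahn, E. Szemerédi, On the second eigenvalue in random regular graphs. *STOC* (1989).
10. U. Feige, E. Ofek, Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms* **27**, 251–275 (2005).
11. J. Friedman, A. Wigderson, On the second eigenvalue of hypergraphs. *Combinatorica* **15**, 43–65 (1995).
12. M. Marcus, L. Lopes, Inequalities for symmetric functions and Hermitian matrices. *Canad. J. Math.* **9**, 305–312 (1957).
13. C. T. Li, A. El Gamal, Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* **64** (2018); arXiv:1701.02827.
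14. Z. Füredi, F. Lazebnik, Á. Seress, V. A. Ustimenko, A. J. Woldar, Graphs of prescribed girth and bi-degree. *J. Combin. Theory Ser. B* **64**, 228–239 (1995).

## IV. Methods

### A. Models and likelihood

For $m\in\mathbb R^N_{\ge0}$, write $m^S=\prod_{i\in S}m_i$, $m(S)=\sum_{i\in S}m_i$ and $e_d(m)=\sum_{|S|=d}m^S$. If $e_d(m)>0$, let $P_m(S)=m^S/e_d(m)$.

Let $\Theta\in\mathbb R^{N\times C}$ have columns $\theta_c$, and let $w_1,\dots,w_K\in\mathbb R^C$. All of these are probability vectors, and $w_1,\dots,w_C$ are the unit vectors, which define the *pure* communities. Zero entries and zero rates are allowed. After normalization, the order-$d$ rates of the three models in (2) are as follows.

**Strictly assortative.** Mixtures of at most $L$ arbitrary laws $P_m$.

**Semi-assortative.** Mixtures of the $K$ community laws $P_{\Theta w_k}$.

**Omniassortative.** The same, except that for $k>C$ the community law is proportional to $(\Theta w_k)^S-\sum_c(w_{ck}\theta_c)^S$.

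Suppose the data contain $n_0$ interactions with empirical law $\nu$. Rates $\mu P(S)$ have Poisson log-likelihood $-\mu+n_0\log\mu+n_0\mathbb E_\nu\log P$, up to a term depending only on the data. Every model can take the optimal $\mu=n_0$. Maximized log-likelihoods therefore differ by $n_0$ times the difference of fits.

### B. Total correlation

For a random vector $Y=(Y_1,\dots,Y_d)$ and a variable $W$, define
$$T(W)=\sum_rH(Y_r\mid W)-H(Y\mid W).$$
The definition gives $T(W,Z)\le T(W)+H(Z)$ and
$$T(W)-T(W,Z)=\sum_rI(Y_r;Z\mid W)-I(Y;Z\mid W).\tag{2}$$
By subadditivity of entropy, adding coordinates of $Y$ to the conditioning does not increase $T$.

### C. Published results used

**Newton and Marcus–Lopes (12).** For non-negative vectors, $e_{d-2}(x)e_d(x)\le e_{d-1}(x)^2$ and $e_d(x+y)^{1/d}\ge e_d(x)^{1/d}+e_d(y)^{1/d}$.

**Strong functional representation (13).** Any pair $(V,Z)$ of finite variables can be realized as $Z=g(V,U)$, with $U$ independent of $V$ and $H(Z\mid U)\le I(V;Z)+O(\log(2+I(V;Z)))$.

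**Large girth (14).** Finite biregular bipartite graphs exist with any two degrees at least $2$ and arbitrarily large girth.

# Supplementary Materials

## Supplementary Note 1: Theoretical properties

### A. Summary of main theoretical results

Throughout, $d\ge2$, $1\le C\le K$ and $\omega=\log\log16C$. Theorems 1 and 2 hold for both the semi-assortative and the omniassortative model.

**Theorem 1 (Three regimes).**
$$G(C,K,C)=\min\Big\{(d-1)\log\tfrac KC,\ \tfrac{d-2}2\log K,\ (d-2)\log C\Big\}+O(1).$$

**Theorem 2 (General baseline).** If $1\le L\le\min\{K,C^{d-1}\}$, then $G(C,K,L)=\min_iB_i+O(\omega)$. The error is $O(1)$ if $L=C$ or $K\ge CL$. If $L\ge\min\{K,C^{d-1}\}$, then $0\le G(C,K,L)\le O(1)$.

**Theorem 3 (Fixed ratio).** (a) For every semi-assortative law $P$ and every $\nu$,
$$\mathbb E_\nu\log P-\ell_\nu(\mathcal A_C)\le(d-1)\log\lceil K/C\rceil+\log(d^d/d!).$$
If all $\theta_{ic}\le\delta<1/\binom d2$, the last term may be replaced by $-\log(1-\binom d2\delta)$.

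(b) Let $d\ge3$, let $\kappa\ge2$ be an integer, and let $\varepsilon,\delta>0$. There are $C$ and a semi-assortative law $P$, with $K=\kappa C$ and all $\theta_{ic}\le\delta$, such that $\mathrm{KL}(P\|Q)\ge(d-1)\log\kappa-\varepsilon$ for every $Q\in\mathcal A_C$.

Three lemmas give the upper bounds. The first replaces distinct nodes by independent draws.

**Lemma 1.** (a) If $x$ is a probability vector with $e_d(x)>0$, then $P_x(S)\ge d!\,x^S$.

(b) Let $\pi_i=P_m(i\in S)$. Then $P_m(S\mid i\in S)\le\pi^{S\setminus i}$ and $P_m(S)\le\pi^S$.

(c) For each $\Theta$ there are at most $dC$ probability vectors $\eta_a$ with the following property. Every community law $P$ of either model satisfies $P(S)\le(5d)^dx^S$ for all $S$, for some $x$ in their convex hull.

**Lemma 2.** Let $R$ be a law on $[N]^d$ that draws a community, then $d$ conditionally i.i.d. labels, and then an independent node from $\eta_a$ for each label $a$. Let $X$ be a uniformly random ordering of $S\sim\nu$, with $R(X)>0$ almost surely. Draw the community $Z$ and the labels $Y$ from their posterior under $R$ given $X$. If $W$ takes at most $cL$ values, with $c$ an integer, then
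$$\mathbb E\log[d!\,R(X)]-\ell_\nu(\mathcal A_L)\le T(W)-T(Z)+d\log(cd).$$
The last term may be dropped if $c=1$ and $W$ is a function of $Z$.

Here $Y$ is exchangeable given $Z$. It need not be conditionally independent, because $\nu$ is arbitrary. Write $\Phi(W)=T(W)-T(Z)$.

**Lemma 3.** Let $Y$ be exchangeable given $Z\in[K]$.

(a) Some function $W$ of $Z$ with at most $L$ values has $\Phi(W)\le(d-1)\log\lceil K/L\rceil$.

(b) If $Y\in[dC]^d$ and $L\le\min\{K,C^{d-1}\}$, some $W$ with $O(L)$ values has $\Phi(W)\le\min_iB_i+O(\omega)$. The error is $O(1)$ if $L=C$ or $K\ge CL$.

For the lower bounds, a *design* gives each community $k\in[K]$ and position $r\in[d]$ a list $\xi_{kr1},\dots,\xi_{krs}\in[n]$. It generates $Y\in[n]^d$ by drawing $Z\in[K]$ uniformly, and then drawing each $Y_r$ independently from list $(Z,r)$. Call $f:[n]\to[0,\infty)$ a *density* if its average is at most $1$.

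**Lemma 4.** Let $L\le\min\{2K,n^{d-1}\}$ and $K\le(2dn)^d$. Put $\tau_i(n)=\max\{1,(L/n^i)^{1/(d-i)}\}$, and suppose that
$$Ks^{i+1}\tau_i(n)\ge nL\qquad(0\le i\le d-1).\tag{S1}$$
Then there is a design in which each $Y_r$ has divergence $O(1)$ from the uniform law, and
$$\mathbb E\min\Big\{\prod_rf(Y_r),\,L\Big\}\le\alpha\quad\text{for every density }f,$$
where $\alpha=(\log4n)^{O(1)}$. One can take $\alpha=O(1)$ if $Ks\ge nL$, or if both $L\ge n$ and $Ks^2\ge nL$.

**Lemma 5.** For this design, any densities $f_1,\dots,f_L$ and any probability vector $q$ satisfy
$$\mathbb E\log\sum_lq_l\prod_rf_l(Y_r)\le O(\log2\alpha).$$

### B. Proofs

We first record some properties of Eq. (1). Substitution gives
$$B_i=d\log(C/s_i)-\log K,\qquad s_i=\Big(\frac{CL}{K\tau_i(C)}\Big)^{1/(i+1)}.\tag{S2}$$
On the indices with $C^i\ge L$ we have $\tau_i(C)=1$, so $B_i$ is monotone there. If $K\ge CL$, the smallest of all the $B_i$ is $B_{d-1}=\log(C^{d-1}/L)$. For $i\le d-2$ we have $B_i\ge\frac1d\log(K/L)\ge0$. This is immediate when $\lambda_i\ge0$, and otherwise follows from
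$$\log K+\frac{d\lambda_i}{d-i}=\log\frac KL+\frac{i}{d-i}\log\frac{C^d}L.$$
With Theorem 2, this bound gives the necessity claim in Section II C.

**Proof of Lemma 1.** (a) The quantity $d!\,e_d(x)$ is the probability that $d$ independent draws from $x$ are distinct, so it is at most $1$.

(b) Let $m'$ omit coordinates $i$ and $j$. Negative correlation of $\{i\in S\}$ and $\{j\in S\}$ follows from $e_{d-2}(m')e_d(m')\le e_{d-1}(m')^2$. Conditioning on $i\in S$ leaves a law of the same form with order $d-1$. By iteration, conditioning on the presence of any other nodes leaves the probability of $j\in S$ at most $\pi_j$. The chain rule gives both claims.

(c) Let $\mathcal H$ contain the $d-1$ heaviest nodes of each class. Take as the $\eta_a$ the point masses on $\mathcal H$ and the normalized nonzero restrictions of the $\theta_c$ to $\mathcal H^c$. Let $\mathcal K$ be the cone they generate.

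Let $m=\Theta w_k$, and let $b$ be a non-negative combination of the $\theta_c$. Put $\rho(S)=\sum_{i\in S}b_im^{S\setminus i}$. If $|J|=d-1$, then $\theta_c(J^c)\ge\theta_c(\mathcal H^c)$ for every $c$. Hence
$$\bar\rho:=\sum_S\rho(S)=\sum_{|J|=d-1}m^Jb(J^c)\ge e_{d-1}(m)\,b(\mathcal H^c).$$
When $\bar\rho>0$, define the probability vector $q_i=b_ie_{d-1}(m_{-i})/\bar\rho$. It is dominated by the vector equal to $q$ on $\mathcal H$ and to $b\,e_{d-1}(m)/\bar\rho$ elsewhere. That vector lies in $\mathcal K$ and has mass at most $2$.

Taking $b=m$ gives $q=\pi/d$. So $\pi$ is dominated by an element of $\mathcal K$ of mass at most $2d$. With (b), this settles pure and semi-assortative communities.

For an omniassortative community with $k>C$, let $u_c=e_d(w_{ck}\theta_c)^{1/d}$, and let $c_*$ maximize $u_c$. Put $a=w_{c_*k}\theta_{c_*}$ and $b=m-a$. By Marcus–Lopes, the normalizing constant satisfies
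$$\Omega:=e_d(m)-\sum_cu_c^d\ge\Big(\sum_cu_c\Big)^d-\sum_cu_c^d\ge d\sum_{c\ne c_*}u_c^d.$$
Thus $e_d(m)-e_d(a)\le(1+1/d)\Omega$. Since $\rho(S)/d\le m^S-a^S\le\rho(S)$, we get $\bar\rho\le(d+1)\Omega$ and
$$P(S)\le(d+1)\frac{\rho(S)}{\bar\rho}=(d+1)\sum_{i\in S}q_iP_m(S\mid i\in S)\le\big(\pi+(d+1)q\big)^S.$$
The last vector is dominated by an element of $\mathcal K$ of mass at most $4d+2\le5d$. ∎

**Proof of Lemma 2.** Let $R_Y$ be the label marginal of $R$. Under $R$, the nodes are independent of the community given the labels. The actual conditional law of $Z$ given $Y$ is therefore $R(\cdot\mid Y)$, and Gibbs' inequality gives
$$\mathbb E\log R_Y(Y)\le-H(Z)-\sum_rH(Y_r\mid Z)+H(Z\mid Y)=-H(Y)-T(Z).$$
Let $Q'(y)=\sum_w\Pr(w)\prod_r\Pr(Y_r=y_r\mid w)$. Data processing gives $\mathbb E\log Q'(Y)\ge-H(Y)-T(W)$.

Split the values of $W$ into $L$ groups of size at most $c$. Replace each conditional marginal by the average of the at most $cd$ marginals in its group. The result is a mixture $Q_Y\ge(cd)^{-d}Q'$ of $L$ i.i.d. laws. If $c=1$ and $W$ is a function of $Z$, exchangeability gives $Q_Y=Q'$.

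Drawing nodes from the $\eta_a$ turns $Q_Y$ into a mixture $Q_X$ of $L$ i.i.d. laws on nodes, and
$$Q_X(X)/R(X)\ge\mathbb E[Q_Y(Y)/R_Y(Y)\mid X].$$
By Lemma 1(a), some $Q\in\mathcal A_L$ has $Q(S)\ge d!\,Q_X(X)$. Jensen's inequality completes the proof. ∎

**Proof of Lemma 3.** (a) Split $[K]$ into groups of size at most $\lceil K/L\rceil$, and let $W$ be the group of $Z$. Equation (2) gives $\Phi(W)\le(d-1)H(Z\mid W)$.

(b) Part (a) gives the bound $B_0+O(1)$. We treat the other indices in two groups.

*Indices $i\ge1$ with $C^i\ge L$.* For any $1\le i\le d-1$, consider $W=(Y_1,\dots,Y_{i-1},g(Y_i))$, where the fibers of $g$ have size at most $e^h$. Put $x=I(Y_d;Z\mid W)$ and $\iota=I(Y_d;W\mid Z)$. Since $H(Y_i\mid W,Z)+H(W\mid Z)\le\sum_{r\le i}H(Y_r\mid Z)$,
$$T(W,Z)\le T(Z)-(d-i)\iota.\tag{S3}$$
For each $r\le i$, exchangeability gives
$$x\le I(Y_d;Z,W\mid Y_{<r})\le I(Y_r;Z\mid Y_{<r})+\iota.$$
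Summing over $r$ yields
$$ix\le I(W;Z)+h+i\iota.\tag{S4}$$
Also $I(W;Z)+x\le\log K$, so $(i+1)x\le\log K+h+i\iota$. By (2) and (S3),
$$\Phi(W)\le h+(d-i-1)x-(d-i)\iota\le h+(d-i-1)\min\Big\{\frac{\log K+h}{i+1},\ \log dC\Big\}.$$

Let $i\ge1$ be least with $C^i\ge L$, and let $g$ have $\lceil L/C^{i-1}\rceil$ nearly equal fibers. Then $W$ has $O(L)$ values and we can take $h=\lambda_i+O(1)$. Thus $\Phi(W)\le\min\{B_i,B_{d-1}\}+O(1)$, which by monotonicity covers all indices from $i$ to $d-1$. This finishes the cases $L=C$ and $K\ge CL$.

*Indices $i\ge1$ with $C^i<L$.* We may assume $K\le CL\le C^d$. We first make $Z$ a function of $Y$. Apply strong functional representation with $V$ the multiset of entries of $Y$. Recover $Y$ by ordering $V$ at random, independently of $U$. The average of $T(g(V,u))$ over $u$ is
$$\sum_rH(Y_r\mid Z,U)+H(Z\mid U)-H(Y)\le T(Z)+O(\omega).$$
At a cost of $O(\omega)$, we may therefore assume that $Z$ is a symmetric function of $Y$.

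For each value $y$ of $Y_{\le i}$, rank the values of $Z$ by decreasing conditional probability, so that $\mathrm{rk}(z\mid y)\le1/\Pr(z\mid y)$. Put $M=\lceil L/C^i\rceil$. Call $Y$ *easy* if $\mathrm{rk}(Z\mid Y_J)\le M$ for some ordered $i$-tuple $J$ of distinct positions, and *hard* otherwise. Both events are symmetric in $Y$.

We include the indicator $E$ of the easy event in $W$. Since $T(Z,E)\le T(Z)+\log2$, it suffices to bound $\Phi$ under the two conditional laws and average.

On the easy event, take $W=(J,Y_J,\mathrm{rk}(Z\mid Y_J))$ for the first suitable $J$. This has $O(L)$ values and is equivalent to $(Z,J,Y_J)$. Hence $\Phi(W)\le H(J)=O(1)$.

Now work under the law conditioned on the hard event, of probability $p>0$, and let $u=H(Z\mid Y_{\le i})$. For $W=Y_{\le i}$ we have $I(Y;Z\mid W)=u$. Equations (2), (S3) and (S4), with $h=0$, give
$$\Phi(W)\le(d-i)\frac{\log K-u}{i}-u.\tag{S5}$$

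Alternatively, put $\rho=\mathrm{rk}(Z\mid Y_{\le i})>M$ and $W=(Y_{\le i},\rho\bmod M)$. Then $T(W,Z)\le T(Z)$, so (2) gives $\Phi(W)\le(d-i-1)H(Z\mid W)$. Gibbs' inequality with weights proportional to $1/j$ on $[K]$ shows that
$$H(Z\mid W)\le H(\lfloor\rho/M\rfloor)\le\mathbb E\log(\rho/M)+O(\omega).$$
The conditioned law has divergence $\log(1/p)$ from the original one, so $\mathbb E\log\rho\le u+\log(1/p)$. Therefore
$$\Phi(W)\le(d-i-1)(u+\lambda_i)+O(\omega+\log(1/p)).\tag{S6}$$

The bound (S5) decreases in $u$, and the main term of (S6) increases. They meet at the value $B_i$. So one of the two choices has $\Phi(W)\le B_i+O(\omega+\log(1/p))$. Averaging, with $p\log(1/p)\le1$ and $B_i\ge0$, proves the claim. ∎

**Proof of Lemma 4.** Choose all list entries independently and uniformly. We impose three events, each of which fails with probability at most $1/4$.

*Step 1: marginals.* The $\chi^2$-divergence of $Y_r$ from uniform has expectation at most $n/(Ks)$, which is at most $1$ by (S1) with $i=0$. We require these $d$ divergences to sum to at most $4d$. This bounds the Kullback–Leibler divergences as well.

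*Step 2: discrepancy.* For nonempty $A\subseteq[K]$ and $U\subseteq[n]$, let $z=z_r(A,U)$ count the entries $\xi_{krt}\in U$ with $k\in A$. It is binomial with mean $\mu=s|A||U|/n$. Put $\Lambda=\log(4dnK)=O(\log4n)$. We require
$$z\log\frac{z}{e\mu}\le\Lambda(|A|+|U|)\qquad\text{for all }r,A,U.\tag{S7}$$
Since $\Pr(z\ge t)\le(e\mu/t)^t$, this fails with probability at most $d\sum_{a,u\ge1}(4d)^{-a-u}<1/4$.

*Step 3: removing the smallest factor.* Round $\max\{1,f\}$ up to a power of two. It now suffices to treat functions $f$ with values in $\{1,2,4,\dots\}$ and average at most $3$.

For a sequence $\sigma=(r_1,\dots,r_m)$ of distinct positions, write $F_v=f(Y_{r_v})$ and
$$M_\sigma=\mathbb E\big[\min\{F_1\cdots F_m,L\};\ F_1\ge\dots\ge F_m\big],\qquad M_\emptyset=1.$$
The expectation in the lemma is at most the sum of $M_\sigma$ over the $d!$ full sequences. For each level $j\ge0$ with $2^j\le3n$, define
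$$\psi_k=\mathbb E\big[\min\{2^jF_1\cdots F_{m-1},L\};\ F_1\ge\dots\ge F_{m-1}\ge2^j\ \big|\ Z=k\big],$$
$$V_j=\sum_{k,t}\frac{\psi_k}{s}\,\mathbf 1\{f(\xi_{kr_mt})=2^j\}.$$
Then $KM_\sigma=\sum_jV_j$. Also $\sum_k\psi_k\le2^jKM_{\sigma'}$, where $\sigma'$ omits $r_m$.

The variable $V_j$ depends on $f$ only through $2^{-j}f\,\mathbf 1\{f\ge2^j\}$. This is a non-negative integer vector with sum at most $u=\lfloor3n2^{-j}\rfloor$. The number of possibilities is at most $\binom{n+u}u\le e^{h_j}$, where
$$h_j=3n(j+2)2^{-j}\ge j+2.$$

Fix one possibility and condition on the lists at positions $r_1,\dots,r_{m-1}$. The $\psi_k$ are then fixed, and the terms of $V_j$ are independent. A sum of independent terms in $[0,b]$ exceeds twice its mean by more than $2d^2h_jb$ with probability at most $e^{-2d^2h_j}$. Let $\beta_j$ be the fraction of $[n]$ on which $f=2^j$. We apply this tail bound in two ways.

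- If $h_j<s$, take $b=L/s$. This gives $V_j\le2\beta_j\sum_k\psi_k+2d^2h_jL/s$.
- If $h_j\ge s$, let $A_j$ contain the $\min\{K,\lceil h_j/s\rceil\}$ communities with the largest $\psi_k$, and put $\Psi_j=\sum_{k\in A_j}\psi_k$. The terms from all other communities are at most $b=\Psi_j/h_j$. This gives $V_j\le2\beta_j\sum_k\psi_k+(2d^2+1)\Psi_j$.

There are at most $e^{d^2}$ sequences $\sigma$. So these inequalities hold for all $\sigma,j,f$ except with probability at most $e^{d^2}\sum_je^{-(2d^2-1)(j+2)}<1/4$.

Fix a design satisfying all three events. Since $h_{j+1}\le\frac34h_j$, the error terms with $h_j<s$ total $O(L)=O(K)$. Since $\sum_j\beta_j2^j\le3$,
$$M_\sigma\le6M_{\sigma'}+O\Big(1+\frac1K\sum_{j:\,h_j\ge s}\Psi_j\Big),\qquad|A_j|\le6(j+2)2^{-j}\,\frac ns.\tag{S8}$$
The recursion has $d$ steps, so it remains to bound $\sum_j\Psi_j$.

*Step 4: the case $Ks\ge nL$.* Here $\Psi_j\le L|A_j|$, and so $\sum_j\Psi_j=O(nL/s)=O(K)$.

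*Step 5: the case $L\ge n$ and $Ks^2\ge nL$.* If $m=1$, then $\psi_k\le2^{j/2}\sqrt L$. Thus $\sum_j\Psi_j=O(n\sqrt L/s)=O(K)$, by (S1) with $i=0$.

For $m\ge2$, put
$$\tau=L^{1/d},\qquad\epsilon_j=2^{-|j-\log_2\tau|/(2d)},\qquad\Gamma_j=\max\{2^j,(L2^{-j})^{1/(d-1)}\}.$$
Then $\tau\epsilon_j^{-2}\le\Gamma_j\le3n$. On the event defining $\psi_k$ we have $F_1\ge2^j$, and the integrand is at most
$$\min\{2^jF_1^{d-1},L\}\le L\min\{1,F_1/\Gamma_j\}.$$
The function $\min\{1,f/\Gamma_j\}$ takes values in $[0,1]$ and has sum at most $3n/\Gamma_j$. Moving its mass to the most frequent entries gives a set $U$ with $|U|\le6\epsilon_j^2n/\tau$ and
$$\Psi_j\le(L/s)\,z,\qquad z=z_{r_1}(A_j,U).$$

By (S8), the corresponding $\mu$ is $O(2^{-j/2}\epsilon_j^2n/\tau)$. Suppose that $z$ exceeds a large enough constant times $\epsilon_jn/\tau$. Then
$$\frac z{e\mu}\ge\frac{e\,2^{j/2}}{\epsilon_j}\ge e\,\tau^{1/(2d)}.$$
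Because $L\ge n$, the logarithm of this ratio is at least a constant times $\Lambda$. Then (S7) gives $z=O(|A_j|+|U|)$. In either case, $z=O(|A_j|+\epsilon_jn/\tau)$. Summing over $j$,
$$\sum_j\Psi_j=O\Big(\frac{nL}{s^2}+\frac{nL}{s\tau}\Big)=O(K).$$

*Step 6: the general case.* For $A\subseteq A_j$ we have $\mu\le12|U|$, so (S7) gives $z_r(A,U)=O(\Lambda)(|A|+|U|)$. View the entries at position $r$ as the edges of a bipartite multigraph between $A_j$ and $[n]$. Every subgraph then has a vertex of degree $O(\Lambda)$. Repeatedly delete such a vertex and charge its remaining edges to it. Each vertex receives $O(\Lambda)$ charges.

For $k\in A_j$, let $g_k=2^j+\frac1s\sum f(\xi_{krt})$, where the sum runs over the entries of $k$ that are charged to elements of $[n]$. Then $\sum_{k\in A_j}g_k=O(\Lambda n/s)$.

Split the expectation defining $\psi_k$ according to which positions draw an entry charged to $k$. A given set of $i\le m-1$ positions does so with probability $O((\Lambda/s)^i)$, and $f\le3n$ at these positions. Apply Jensen's inequality at the other positions. The contribution is at most
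$$O\big((\Lambda/s)^i\big)\min\{L,\ n^ig_k^{\,d-i}\}\le O\big((\Lambda/s)^i\big)\,\frac{Lg_k}{\tau_i(n)}.$$
Summing over $k$ and using (S1) gives $\Psi_j\le\Lambda^{O(1)}K$. There are $O(\Lambda)$ levels, so (S8) completes the proof. ∎

**Proof of Lemma 5.** Write $F_l=\prod_rf_l(Y_r)$ and $\zeta=\log\max\{1,\max_lF_l/L\}$. Then
$$\sum_lq_lF_l\le e^\zeta\sum_lq_l\min\{F_l,L\}.$$
By Jensen's inequality, the expectation in the lemma is at most $\log\alpha+\mathbb E\zeta$.

For an integer $1\le y\le L$, split the densities into at most $2L/y$ groups of size at most $y$, and average within each group. If $F_l\ge Ly^d$, the product formed from the average of its group is at least $L$. Lemma 4 and Markov's inequality therefore give
$$\Pr\big(\max_lF_l\ge Ly^d\big)\le2\alpha/y.$$
Integrating this tail gives $\mathbb E\min\{\zeta,d\log L\}=O(\log2\alpha)$.

If $\bar f$ is the average of all the $f_l$, then $\zeta\le d\log L+\sum_r\log(1+\bar f(Y_r))$. Each summand has expectation at most $\log2+\mathrm{KL}(Y_r\|\text{uniform})=O(1)$. ∎

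**Proof of Theorem 2.** *Upper bound.* Let $P\in\mathcal M_{C,K}$ have finite fit. Lemma 1(c) gives $P(S)\le(5d)^dR(X)$, where $R$ is as in Lemma 2 with $K$ communities and at most $dC$ labels. Lemmas 2 and 3(b) give the stated bound.

For $L\ge K$, Lemma 3(a) gives $O(1)$. For $C^{d-1}\le L<K$, take $W=Y_{\le d-1}$. It has $O(L)$ values and $T(W)=0$, so the gain is again $O(1)$.

*Lower bound.* Taking $N=d$ shows that $G\ge0$. Put $n=\lfloor C/d\rfloor$. If $n=0$ or $L>n^{d-1}$, then $B_{d-1}=O(1)$ and there is nothing more to prove. If $K>CL$, lower $K$ to $CL$, which does not change $\min_iB_i$ and cannot increase $G$.

Now $s_*=\max_is_i\ge1$. Apply Lemma 4 with $K'=\lceil K/2\rceil$ communities and $s=\lceil2s_*\rceil$. Condition (S1) follows from (S2), because $\tau_i(n)\ge\tau_i(C)$. If $K=CL$, then $K's\ge nL$. If $L=C$, then $\tau_1(C)=1$, so $K's^2\ge nL$. In both of these cases $\alpha=O(1)$.

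Create disjoint classes indexed by $(r,c)\in[d]\times[n]$, each uniform on $b\ge1$ nodes. The data law $\nu$ draws $Y$ from the design and then one uniform node from each class $(r,Y_r)$.

Let community $k$ put weight $1/(ds)$ on class $(r,\xi_{krt})$ for each $r$ and $t$, and mix the communities equally. By Lemma 1(a), on the support of $\nu$,
$$P(S)\ge\frac1{K'(dsb)^d}.\tag{S9}$$
This also holds in the omniassortative model. Its subtracted term vanishes on such $S$ and can only lower the normalizing constant. If the model has fewer than $K'$ non-pure communities, then $K'\le C$. In that case we use the $K'$ node vectors themselves as classes, and (S9) holds through the pure communities.

Now let $Q\in\mathcal A_L$ have mixture weights $q_l$. Let $\pi_l(r,c)$ be the total inclusion probability of class $(r,c)$ in component $l$. Then $f_l(c)=\frac nd\sum_r\pi_l(r,c)$ is a density. Lemma 1(b) gives
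$$\mathbb E[Q(S)\mid Y]\le\Big(\frac d{nb}\Big)^d\sum_lq_l\prod_rf_l(Y_r).$$
By Jensen's inequality and Lemma 5, $\ell_\nu(\mathcal A_L)\le-d\log(nb)+O(\log2\alpha)$. Together with (S9), this gives
$$G(C,K,L)\ge d\log(C/s_*)-\log K-O(\log2\alpha)=\min_iB_i-O(\log2\alpha).\qquad∎$$

**Proof of Theorem 1.** Set $L=C$ in Theorem 2. By monotonicity on $i\ge1$, the minimum is attained at $i=0$, $1$ or $d-1$. These are the three stated terms. ∎

**Remark.** The models in (2) share classes across the orders $2,\dots,D$. Lemma 2 produces $L$ node distributions for each order. Averaging the $l$-th distribution over the orders gives one shared baseline, at an extra cost of at most $d\log(D-1)$ at order $d$. With that addition, the upper bounds hold at all orders simultaneously.

**Proof of Theorem 3.** (a) Lemma 1(b) gives $P_m(S)\le(d^d/d!)\,d!\,(\pi/d)^S$. If all $\theta_{ic}\le\delta$, then $x=\Theta w_k$ has entries at most $\delta$. Then $d!\,e_d(x)\ge1-\binom d2\delta$, and so $P_x(S)\le(1-\binom d2\delta)^{-1}d!\,x^S$. In either case, apply Lemmas 2 and 3(a) with the nodes themselves as labels.

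(b) *Construction.* Fix an integer $v\ge2$, let $s$ be large, and put $\Delta=(\kappa-1)vs$. Take a bipartite graph of girth greater than $2s^3$, with $C_0$ class vertices of degree $\Delta$ and with community vertices of degree $s$. Set $C=vC_0$, so that there are $(\kappa-1)C$ community vertices. Each defines a community that is uniform on its neighbors.

Add $C-C_0$ further classes and use their pure communities. Give equal probability to these $K_1=(\kappa-1/v)C$ communities, and probability zero to the other $C_0$ pure communities. Let the classes be disjoint and uniform on $b$ nodes each.

*Reduction to classes.* Let $\bar P=K_1^{-1}\sum_kw_k^{\otimes d}$, summed over the communities in use. We claim that
$$\liminf_{b\to\infty}\ \inf_{Q\in\mathcal A_C}\mathrm{KL}(P\|Q)\ge\inf_{\bar Q}\mathrm{KL}(\bar P\|\bar Q),$$
where $\bar Q$ ranges over mixtures of $C$ i.i.d. laws on $[C]^d$.

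Put $u=\lfloor\sqrt b\rfloor$, and mark the $u$ heaviest nodes of each component $m$ of $Q$. Cap $m$ at its $u$-th largest entry and normalize it to a vector $x$, whose entries are at most $1/u$. Every set $S$ without marked nodes satisfies
$$P_m(S)\le P_x(S)\le(1-d^2/u)^{-1}d!\,x^S.$$
(If the cap is zero, then $P_m(S)=0$ and $x$ may be taken uniform.) Under $P$, marked nodes appear with probability $o(1)$, and the classes of a randomly ordered $S$ converge in law to $\bar P$. The claim follows from data processing, compactness of the set of $\bar Q$, and lower semicontinuity of divergence.

*Two first-moment bounds.* Draw $Z$ uniformly and $Y\sim w_Z^{\otimes d}$. For a probability vector $x$ on $[C]$, put $F_x=\prod_rx(Y_r)/w_Z(Y_r)$. If $\bar Q=\sum_lq_lx_l^{\otimes d}$, then
$$\mathrm{KL}(\bar P\|\bar Q)\ge-\mathbb E\log R,\qquad R=K_1\sum_lq_lF_{x_l}.$$
Let $S_k$ be the support of $w_k$, and let $U=\{c:x(c)\ge s^{-3}\}$. Since $\sum_kx(S_k)\le\Delta$ and $x(S_k\setminus U)\le s^{-2}$,
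$$K_1\mathbb EF_x\le\Delta,\qquad K_1\mathbb E[F_x;\,Y\notin U^d]\le d\Delta/s^2.\tag{S10}$$
Let $\mathcal D$ be the event that $Z$ is pure or the entries of $Y$ are distinct. Then $p=\Pr(\mathcal D^c)\le d^2/s$. Jensen's inequality gives $\mathbb E[\log R;\mathcal D^c]\le p\log(\Delta/p)=o(1)$ as $s\to\infty$.

*The tree inequality.* We show that, for every $x$,
$$K_1\,\mathbb E\big[F_x^{1/d};\ \mathcal D,\ Y\in U^d\big]\le1+d(\Delta/s^{d-1})^{1/d}.\tag{S11}$$
Since $|U|\le s^3$, the class vertices in $U$ and their neighboring communities span a forest. Root each tree at a class.

Let community $k$ have parent $p_k$. Let $z_k$ be the total $x$-mass of its children, and let $H_k$ be the sum of $x(c)^{1/d}$ over them. Then $H_k\le s^{1-1/d}z_k^{1/d}$. A tuple of distinct classes uses the parent at most once. So the contribution of $k$ to the left side of (S11) is at most
$$s^{1-d}\big(H_k^d+d\,x(p_k)^{1/d}H_k^{d-1}\big)\le z_k+d\,s^{-(d-1)/d}\,x(p_k)^{1/d}z_k^{1-1/d}.$$
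A pure community on class $c$ contributes at most $x(c)$. Each class has at most one parent, so these pure contributions and the $z_k$ together sum to at most $1$. Also $\sum_kx(p_k)\le\Delta$. Hölder's inequality now gives (S11).

*Conclusion.* For $d\ge3$, the right side of (S11) is $1+o(1)$. Combining (S10), (S11) and subadditivity of $t\mapsto t^{1/d}$,
$$\mathbb E[R^{1/d};\mathcal D]\le\frac{1+o(1)}{K_1}\sum_l(K_1q_l)^{1/d}+o(1)\le(C/K_1)^{1-1/d}+o(1),$$
uniformly in $\bar Q$. Jensen's inequality then gives
$$\mathrm{KL}(\bar P\|\bar Q)\ge(d-1)\log(\kappa-1/v)-o(1).$$
Choose $v$, then $s$, and then $b\ge1/\delta$ large enough. ∎
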